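# Primal and Dual Distance Tolerances for the Cone Partitioning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaumard and Meyer proved the convergence of the cone partitioning algorithm with ω-subdivisions by using a hyperplane obtained from the dual linear program in place of the usual primal one. We measure what is lost by returning to the primal hyperplane. Suppose that a cone is deleted when its subdivision point lies at most a distance $\varepsilon\le 1$ beyond the cut, and that the objective is quasiconcave and 1-Lipschitz on a well scaled polytope of $\mathbb R^n$. With the dual cut the error is at most $2\sqrt n\,\varepsilon$. With the primal cut it is at most $10\,\varepsilon^{1/(6n)}$, and this exponent has the right order: for all sufficiently large $n$ and every $\varepsilon\in(0,1]$, there is such a problem on which every run has error at least $(c/n)\,\varepsilon^{C/n}$, with absolute constants $c,C>0$. An explicit example gives a constant error for $\varepsilon=2^{4-n/4}$.

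**Key words:** Concave minimization, Cone partitioning, Deletion test, Lower bound, ω-Subdivision

## 1. Introduction

This paper concerns the accuracy of conical algorithms for the problem
$$(CP)\qquad \min\{f(x)\mid x\in P\},$$
in which $P\subset\mathbb R^n$ is a polytope and $f$ is quasiconcave.

The first conical algorithm is due to Tuy [7]. After Zwart [10] found that it can cycle, Bali [1] and Zwart [11] turned it into a partitioning algorithm based on ω-subdivisions. Tuy [8] showed that convergence would follow from a bound on the normals of the hyperplanes through the γ-extensions, which we call the *primal* hyperplanes. Convergence was eventually proved without such a bound by Jaumard and Meyer [4] and by Locatelli [6]. Another proof was given by Kuno and Ishihama [5].

The proof in [4] uses a second hyperplane, built from the dual linear program, whose normal is always bounded. Its authors point out that the primal normal may blow up when the cones degenerate. This leaves open whether large primal normals do any harm. They occur in thin cones, and one may hope that thin cones can be neglected, because a good point in one of them should have a nearly as good neighbour in a thicker cone.

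We examine this hope by placing the tolerance on the distance from the subdivision point to the cut, whereas [4] places it on the objective value. We restrict attention to well scaled problems, so that any degeneracy is created by the algorithm itself. For the dual cut, the argument of [4] gives an error linear in the tolerance. For the primal cut, we prove that the worst-case error lies between $(c/n)\varepsilon^{C/n}$ and $10\varepsilon^{1/(6n)}$ when $n$ is large. Thus a small accuracy $\delta$ calls for a tolerance $\delta^{\Theta(n)}$.

The lower bound holds for every selection rule and every choice of optimal solutions in the linear programs. It also shows that the algorithm of [4], run with zero tolerance, may have to subdivide a cone with an exponentially large primal normal before improving its initial solution.

As we recall it, the tolerance of Zwart [11] is a distance tolerance of the primal kind, and it has been remarked that it may lead to a wrong answer (see [3, 8]). We have not been able to check these attributions against the originals, and all our statements refer to the algorithm of Section 3. We know of no earlier estimate of the worst-case error of this test.

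Sections 2 and 3 define the operations and the algorithm. Section 4 states the main theorem and proves the upper bounds. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Basic operations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $B$ for the unit $\ell_1$ ball, $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Linear forms are identified with their coefficient vectors, and $t_+=\max\{t,0\}$.

### 2.1. NORMALIZED PROBLEMS

As in [4], the feasible set is given as $P=K^0\cap P'$. We call the problem *normalized* if

- $n\ge2$ and $K^0=\mathbb R^n_+$;
- $P'$ is a polytope with $B\subseteq P'\subseteq 2B$;
- $f$ is quasiconcave on $\mathbb R^n$ and $|f(x)-f(x')|\le\|x-x'\|_1$ for all $x,x'$.

All problems below are normalized.

### 2.2. THE TWO CUTS

For a level $\gamma\le f(O)$, the *γ-extension* along a ray from the origin $O$ is the farthest point $y$ of the ray with $f(y)\ge\gamma$ and $\|y\|_1\le3$. Let $K\subseteq K^0$ be a simplicial cone whose edges have nonzero γ-extensions $y^1,\dots,y^n$. Let $\ell_K$ be the linear form with $\ell_K(y^j)=1$ for all $j$. By quasiconcavity,
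$$x\in K,\quad \ell_K(x)\le1\quad\Longrightarrow\quad f(x)\ge\gamma. \tag{1}$$

To *evaluate* $K$ is to compute
$$\rho_K=\max\{\ell_K(x)\mid x\in K\cap P'\}$$
and a maximizer $\omega_K=\sum_j\lambda_jy^j$. Put $J=\{j\mid\lambda_j>0\}$. The primal normal, denoted by $\tilde\alpha$ in [4], is $\ell_K/\rho_K$.

An optimal dual solution yields a linear form $\hat\alpha_K$ such that [4, Propositions 1 and 2]
$$\hat\alpha_K\le1\text{ on }P',\qquad \hat\alpha_K(\omega_K)=1,\qquad \hat\alpha_K(y^j)\ge1/\rho_K\ \text{ with equality for }j\in J. \tag{2}$$
Hence its coefficients lie in $[-1,1]$, and $1/2\le\|\hat\alpha_K\|\le\sqrt n$. If $K'\subseteq K$ is evaluated at a level $\gamma'\le\gamma$, then [4, Proposition 4]
$$\rho_{K'}/\rho_K\le\hat\alpha_K(\omega_{K'})\le1. \tag{3}$$

The *primal cut* is the hyperplane $\ell_K=1$, and the *dual cut* is the hyperplane $\hat\alpha_K=1/\rho_K$.

### 2.3. DELETION TESTS

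For either cut, $f\ge\gamma$ on the part of $K$ between the origin and the cut. The rest of $K\cap P$ lies in the slab between the cut and its parallel through $\omega_K$. We delete $K$ when this slab has thickness at most $\varepsilon$:
$$\text{primal test: }\ \frac{\rho_K-1}{\|\ell_K\|}\le\varepsilon,\qquad\qquad \text{dual test: }\ \frac{1-1/\rho_K}{\|\hat\alpha_K\|}\le\varepsilon .$$
For $\varepsilon=0$, both reduce to the test $\rho_K\le1$ of [4].

### 2.4. ω-SUBDIVISION

The *subcones* of $K$ are obtained by replacing one edge $y^j$, $j\in J$, by the ray through $\omega_K$. They cover $K$ and have disjoint interiors.

## 3. Cone partitioning algorithm

Fix $\varepsilon\in(0,1]$ and one of the two tests.

**Step 1 (initialization):** let $\bar x$ be the best of $O$ and the points where the edges of $K^0$ leave $P'$. Put $\mathcal P=\{K^0\}$ and $\mathcal L=\emptyset$.

**Step 2 (deletion test):** evaluate each $K\in\mathcal P$ at the level $\gamma=f(\bar x)$. Add it to $\mathcal L$ unless the test deletes it.

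**Step 3 (incumbent):** replace $\bar x$ by the best of $\bar x$ and the points $\omega_K$, $K\in\mathcal P$.

**Step 4 (subdivision):** if $\mathcal L=\emptyset$, return $\bar x$. Otherwise remove any cone from $\mathcal L$, let $\mathcal P$ be the set of its subcones, and go to Step 2.

A *run* is an execution with arbitrary choices of cones and of optimal solutions. Its *error* is the final value of $f(\bar x)-\min_Pf$.

The level never increases, so the extensions along retained edges can only lengthen. By Step 3, the extension along a new edge is at least as far out as the point that defined this edge. Thus, if $K'$ is a subcone of $K$,
$$\ell_{K'}(\omega_K)\le1,\qquad 0\le\ell_{K'}(x)\le\ell_K(x)\le\|x\|_1\quad(x\in K'). \tag{4}$$
The last inequality follows by induction from $\ell_{K^0}(e_i)\le1$. In particular $\rho_K\le2$ for every generated cone.

## 4. Accuracy

We first check termination, by the argument of [4, Proposition 6].

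**PROPOSITION 1.** *With either test, every run is finite.*

*Proof.* A subdivided cone has $\rho_K>1$, so $\|\ell_K\|\ge1/2$. With either test it follows that $\rho_K>1+\varepsilon/2$.

An infinite run would contain an infinite sequence of cones, each a subcone of the preceding one. Index their data by $h$. By (3), $\rho_h$ decreases to some $\rho^*>1$. Some edge position is replaced infinitely often, say at the successive times $h_1<h_2<\cdots$. The edge replaced at time $h_{t+1}$ passes through $\omega_{h_t}$. So (2) and (3) give, for $s>t$,
$$\hat\alpha_{h_{t+1}}(\omega_{h_t})\le1/\rho^*,\qquad \hat\alpha_{h_{t+1}}(\omega_{h_s})\ge\rho^*/\rho_{h_{t+1}}.$$
Therefore $\|\omega_{h_s}-\omega_{h_t}\|_1\ge(1-1/\rho^*)/2$ for all large $t$ and all $s>t$. This is impossible in the compact set $P$. □

**THEOREM 2.** *Let $0<\varepsilon\le1$, and consider normalized problems in $\mathbb R^n$.*

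(i) *With the dual test, every run has error at most $2\sqrt n\,\varepsilon$.*

(ii) *With the primal test, every run has error at most $10\,\varepsilon^{1/(6n)}$.*

(iii) *If $\varepsilon\ge2^{4-n/4}$, there is a problem on which every run with the primal test has error at least $1/432$. Its objective is concave and its polytope $P'$ has $O(n^2)$ vertices.*

(iv) *There are absolute constants $c,C,n_0>0$ such that, if $n\ge n_0$, there is a problem with concave objective, depending on $n$ and $\varepsilon$, on which every run with the primal test has error at least $(c/n)\,\varepsilon^{C/n}$.*

For (ii) we attach two quantities to a generated cone $K$. Let $c_1,\dots,c_n$ be its edge vectors, scaled so that $\|c_j\|_1=1$, and let $\varphi_1,\dots,\varphi_n$ be the dual basis. Put
$$\Psi(K)=\int_{K\cap P}(\ell_K(x)-1)_+^n\,dx,\qquad S(K)=\operatorname{vol}(K\cap2B)\sum_j\|\varphi_j\|.$$

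**PROPOSITION 3.** *If $K$ is subdivided into the cones $K^j$, $j\in J$, then $\sum_j\Psi(K^j)\le\Psi(K)/2$ and $\sum_jS(K^j)\le3S(K)$. If $K$ is deleted by the primal test, then $\Psi(K)\le\varepsilon S(K)$.*

*Proof.* Use polar coordinates centred at $\omega_K$, and let a ray leave $K\cap P$ at $b$. The segment $[\omega_K,b]$ lies in one subcone $K^j$, which is unique for almost every ray entering $K\cap P$. For $x=(1-t)\omega_K+tb$ with $0\le t\le1$, relation (4) and the optimality of $\omega_K$ give
$$\ell_{K^j}(x)-1\le t\,(\ell_K(b)-1),\qquad \ell_K(x)-1\ge\ell_K(b)-1.$$
Since $\int_0^1t^{2n-1}dt=\frac12\int_0^1t^{n-1}dt$, the first inequality follows.

Write $\omega_K/\|\omega_K\|_1=\sum_j\mu_jc_j$, so that $\sum_j\mu_j=1$. Passing to $K^j$ multiplies the volume by $\mu_j$. The dual basis of $K^j$ consists of $\varphi_j/\mu_j$ and the forms $\varphi_i-\mu_i\varphi_j/\mu_j$, $i\ne j$. Hence
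$$S(K^j)\le\operatorname{vol}(K\cap2B)\Big(2\|\varphi_j\|+\mu_j\sum_i\|\varphi_i\|\Big),$$
and summing gives the second inequality.

Finally, $\|\ell_K\|\le\sum_j\|\varphi_j\|$ because $0\le\ell_K(c_j)\le1$. For a deleted cone, the integrand of $\Psi$ is at most $(\rho_K-1)_+\le\varepsilon\|\ell_K\|$. □

*Proof of Theorem 2(i) and (ii).* (i) Every $x\in P$ lies in a deleted cone $K$. If $\rho_K\le1$, then $f(x)\ge f(\bar x)$ by (1). Otherwise $f(x/\rho_K)\ge f(\bar x)$ by (1), and
$$\|x-x/\rho_K\|_1\le2(1-1/\rho_K)\le2\sqrt n\,\varepsilon.$$

(ii) Let $V=\operatorname{vol}(K^0\cap2B)$, so that $\Psi(K^0)\le V$ and $S(K^0)=nV$. Let $T=\lfloor\log_6(1/\varepsilon)\rfloor$. Then $\varepsilon3^T\le2^{-T}\le2\varepsilon^{1/3}$. The cones of depth $T$ and the deleted cones of smaller depth form a family $\mathcal F$ that covers $K^0$. By Proposition 3,
$$\sum_{K\in\mathcal F}\Psi(K)\le\big(2^{-T}+\tfrac n2\,\varepsilon3^T\big)V\le(n+2)\,\varepsilon^{1/3}V\le2^n\varepsilon^{1/3}V. \tag{5}$$

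Let $x^*$ be optimal and suppose that the error is $5\eta>0$. Then $5\eta\le f(O)-f(x^*)\le2$. The set $(1-\eta)x^*+\eta(K^0\cap B)$ lies in $P$ and has volume $(\eta/2)^nV$. Its points satisfy $\|x-x^*\|_1\le3\eta$, and so $f(x)\le f(\bar x)-2\eta$.

If such a point $x$ lies in $K\in\mathcal F$, then (1) gives $\ell_K(x)>1$ and $f(x/\ell_K(x))\ge f(\bar x)$. Thus
$$2\eta\le\|x-x/\ell_K(x)\|_1\le2(\ell_K(x)-1).$$
The left side of (5) is therefore at least $(\eta^2/2)^nV$, and $\eta\le2\varepsilon^{1/(6n)}$. □

## 5. Lower bounds

Call a normalized problem with concave objective an *ε-trap with gap δ* if

- the initial incumbent value is $0$ and $\min_Pf\le-\delta$;
- as long as every subdivided cone satisfies $\|\ell_K\|\le1/\varepsilon$, no point $\omega_K$ with $f(\omega_K)<0$ is produced, whatever cones and optimal solutions are chosen.

With the primal test, every subdivided cone has $\|\ell_K\|<(\rho_K-1)/\varepsilon\le1/\varepsilon$. Every run on a trap therefore has error at least $\delta$.

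Section 5.1 gives the form of our traps, and Section 5.2 the explicit one. For the general trap we construct a subdivision whose cones near one ray are all very thin (Sections 5.3 and 5.4), and then force the algorithm to produce it (Section 5.5).

### 5.1. HIDING A VERTEX

Take finitely many points $y_a$ and one further point $v$ in $K^0\cap2B$. Assume that
$$\text{all the } e_i \text{ and } y_a \text{ lie on the boundary of }\operatorname{conv}(B\cup\{y_a\}\cup\{v\}). \tag{6}$$
Let $w_a=\theta_ay_a$ with $0<\theta_a\le1$, let $0<\eta<1$, and define
$$P_0=\operatorname{conv}(B\cup\{w_a\}),\qquad P'=\operatorname{conv}(P_0\cup\{v\}),$$
$$D=\operatorname{conv}\big(B\cup\{y_a\}\cup((1-\eta)v+\eta P_0)\big),\qquad f(x)=-\min_{x'\in D}\|x-x'\|_1.$$
This is a normalized problem with concave objective. The feasible points with $f<0$ form the set $Z=P\setminus D$.

**PROPOSITION 4.** *The initial incumbent value is $0$, and the $e_i$ and $y_a$ are the $0$-extensions along their rays. Moreover:*

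(a) *Every $x\in Z$ satisfies $\|x-v\|_1<4\eta$.*

(b) *If a form $\beta$ with coefficients in $[0,1]$ satisfies $\beta(y_a)\le1$ for all $a$ and $\beta(v)=1+\kappa>1$, then $f(v)\le-\eta\kappa$.*

*Proof.* The first sentence follows from (6), since the convex hull in (6) contains $D$ and $P'$. For (a), write $x=(1-t)v+tp$ with $p\in P_0$. If $t\ge\eta$, then $x\in D$. So $t<\eta$, and $\|x-v\|_1\le4t<4\eta$. For (b), note that $\beta\le1+(1-\eta)\kappa$ on $D$. □

Up to and including the first improvement, all cones are evaluated at level $0$. The cone giving that improvement meets $Z$, and so do all its ancestors. To verify the trap property, we therefore need only follow cones that meet $Z$, at level $0$. We use two elementary facts.

**PROPOSITION 5.** *Let $K$ have the extensions $y^1,\dots,y^n$.*

(a) *Let $w\in P'$ be a positive combination of the $y^j$, $j\in I$. Suppose that a form $\beta$ satisfies $\beta(y^j)\ge1$ for all $j$, with equality for $j\in I$, and that $w$ is its unique maximizer on $P'$. Then necessarily $\omega_K=w$, and $\ell_K(w)=\beta(w)$.*

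(b) *Let $K'$ be a subcone of $K$ evaluated at the same level, and let $y$ be the extension along its new edge, with $\ell_K(y)>1$. Let $\varphi$ be the form equal to $1$ at $y$ and to $0$ on the other edges of $K'$. If $\|\ell_K\|,\|\ell_{K'}\|\le1/\varepsilon$, then*
$$\|\varphi\|\le\frac{2}{\varepsilon\,(\ell_K(y)-1)}.$$

*Proof.* (a) For $x\in K\cap P'$ different from $w$, we have $\ell_K(x)\le\beta(x)<\beta(w)=\ell_K(w)$.

(b) Evaluating on the edges of $K'$ shows that $\ell_K-\ell_{K'}=(\ell_K(y)-1)\varphi$. □

### 5.2. AN EXPLICIT EXAMPLE

Let $n=m+1$ and number the coordinates $0,\dots,m$. For $1\le i<j\le m$ put
$$y_{ij}=\tfrac12e_i+e_j,\qquad w_{ij}=\Big(1-\frac j{10m}\Big)y_{ij},$$
and put
$$v=e_0+\frac1{3m}(e_1+\dots+e_m),\qquad\eta=\frac1{96}.$$
All these points have coordinates at most $1$ and $\ell_1$ norm at most $3/2=\|y_{ij}\|_1$, so (6) holds.

**PROPOSITION 6.** *If $2^{4-n/4}\le\varepsilon\le1$, this problem is an ε-trap with gap $1/432$.*

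*Proof.* The gap follows from Proposition 4(b), with $\beta=x_0+\frac23(x_1+\dots+x_m)$ and $\kappa=2/9$.

A cone of *stage* $j$, $2\le j\le m$, has as edges $e_0$, the vectors $e_j,\dots,e_m$, one $e_i$ with $1\le i<j$, and $j-2$ points $y_{ab}$ with $b<j$. The cone $K^0$ has stage 2.

For a cone of stage $j$, let $\beta$ have coefficient $1$ at the indices $0,i,j,\dots,m$, and $2/3$ at the others. Then $\beta\ge1$ at all its extensions, and
$$\beta(w_{ij})=\tfrac32\Big(1-\frac j{10m}\Big)\ge1.35.$$
On $B$, at $v$, and at every $w_{ab}$ involving an index with coefficient $2/3$, we have $\beta\le4/3$. Every remaining $w_{ab}\ne w_{ij}$ has $b>j$, and hence a smaller value than $w_{ij}$. By Proposition 5(a), $\omega_K=w_{ij}\in D$. If $j<m$, the two subcones have stage $j+1$.

It remains to show that no cone of stage $m$ meeting $Z$ can be subdivided while the bound $\|\ell_K\|\le1/\varepsilon$ is respected. Suppose that one is. In its ancestor of stage $j$ (the cone itself if $j=m$), let $\psi_j$ be the form equal to $1$ at $e_i$ and to $0$ on the other edges. Then $\psi_2=x_1$, and
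$$\psi_{j+1}=\begin{cases}x_j-2\psi_j&\text{if } e_i\text{ is replaced,}\\ \psi_j-x_j/2&\text{if } e_j\text{ is replaced.}\end{cases}$$
Let the first case occur $L$ times among the $m-2$ steps. At a point $x\in Z$ of the last cone, all the $\psi_j$ are nonnegative. So the first case increases the value by at most $x_j$, and Proposition 4(a) gives
$$0\le\psi_m(x)\le\frac{1+L-(m-2-L)/2}{3m}+\frac1{24}.$$
Hence $L\ge m/4-4/3$, which is positive because $n\ge16$.

At the last occurrence of the first case, the form $\varphi$ of Proposition 5(b) is $2\psi_j$. Its coefficient of $x_1$ is $\pm2^L$. Since $\ell_K(y_{ij})=3/2$, we get $2^L\le4/\varepsilon$. This gives $\varepsilon<2^{4-n/4}$, a contradiction. □

### 5.3. THIN CONES AROUND A RAY

The example uses each coordinate once and gains a factor exponential in the dimension. For arbitrarily small tolerances, the same coordinates must be used repeatedly. Flattening under repeated subdivision is familiar for typical cells (see Bárány, Beardon and Carne [2] for triangles). Here we need it, at an exponential rate, for *every* cell near a given ray.

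This subsection and the next are purely geometric. The *width* of a cone with nonnegative generators $z_i$, $\|z_i\|_1=1$, is
$$\min_{\|h\|=1}\max_i|h(z_i)|.$$

Write a simplicial cone of $\mathbb R^m_+$ as $\{h_1\ge0,\dots,h_m\ge0\}$. Its *facet forms* $h_i$ may be scaled by arbitrary positive factors. Let $c_i$ be the point of the edge opposite to $h_i$ with $h_i(c_i)=1$.

The *move* on $(h_i)_{i\in I}$ is the radial subdivision through $\sum_{i\in I}c_i$. The subcone in which $c_i$ is replaced is the region where $h_i$ is the smallest of these forms. It keeps the facet form $h_i$, now opposite to the new edge. For $l\in I\setminus\{i\}$, it has $h_l-h_i$ in place of $h_l$, still opposite to $c_l$.

A *sweep* of a cone is one of the following:

- no operation;
- a single move;
- a complete binary tree of moves, of depth less than $m$, in which each move involves two edges and neither edge was created during the sweep.

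A *pass* applies a sweep to each cone of the current partition.

**PROPOSITION 7.** *Let $m\ge1000$ and $R\ge1$ be integers, $\zeta=2^{-70R}/10$, and $X=\mathbf 1+[-\zeta,\zeta]^m$. In $4R+1$ passes, $\mathbb R^m_+$ can be partitioned so that every cone meeting $X$ has width less than $2^{-mR/5}$.*

*Proof.* Cones that miss $X$ at the beginning of a pass are left alone. On the others we carry out a binary search in the direction $e_1$, and recycle the facets that it leaves behind.

Call a form $h$ *flat* if $h(e_1)=0$, and a *wall* if $h(e_1)=\pm1$. The *position* of a wall is the number $t(h)$ such that $h(\mathbf 1+t(h)e_1)=0$. All facet forms will be flat or walls. A form $s$ with $\|s\|_1\le2^{70R}|s(\mathbf 1)|$ and $s\ne0$ satisfies
$$0.9\le s(x)/s(\mathbf 1)\le1.1\qquad(x\in X). \tag{7}$$

*Comparisons.* Put $U_j=2(2/3)^j$. Along each branch we construct walls $u_0=x_1,u_1,u_2,\dots$ with positions $t_0,t_1,t_2,\dots$. At *time* $j$, the wall $u_j$ is a facet form of the current cone, it is at most $U_j$ on the part of $X$ in that cone, and
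$$|t_i-t_j|\ge U_j/100\qquad(i<j). \tag{8}$$

To pass to time $j+1$, take a flat facet form $s$ with $s(\mathbf 1)=1$ that satisfies (7), and a number $\xi\in[0.4U_j,0.6U_j]$. Make the move on $(u_j,\xi s)$. One subcone has the facet forms $u_j$ and $u_{j+1}=\xi s-u_j$. The other has $s$ and $u_{j+1}=u_j-\xi s$. In both, $u_{j+1}\le0.66U_j\le U_{j+1}$ on the points of $X$, the edge opposite to $u_{j+1}$ is not the new one, and
$$t_{j+1}=t_j+\xi/u_j(e_1).$$

We can choose $\xi$ so as to preserve (8). The possible values of $t_{j+1}$ fill an interval of length $0.2U_j$, and each earlier position excludes an interval of length $U_j/75$. By (8), the $t_i$ with $i\le j-8$ are more than $U_j/4$ apart, so at most one of them matters. The excluded length is therefore at most $9U_j/75<0.2U_j$.

Summing the steps gives
$$|t_l-t_j|\le1.8\,U_j\qquad(l\ge j). \tag{9}$$
A wall $h\ne u_j$ is *near* at time $j$ if $|t(h)-t_j|<10U_j$. The $t_i$ with $i\le j-19$ are more than $20U_j$ apart. Hence at most 19 of the walls $u_i$, $i<j$, are near at time $j$.

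For a facet form $h\ne u_j$, define
$$h^{(j)}=h-\frac{h(e_1)}{u_j(e_1)}\,u_j,\qquad q_j(h)=\log_2\frac{\|h^{(j)}\|_1}{|h^{(j)}(\mathbf 1)|}.$$
The form $h^{(j)}$ is flat. It equals $h$ if $h$ is flat, and $|h^{(j)}(\mathbf 1)|=|t(h)-t_j|$ if $h$ is a wall.

*Rounds.* Put $k=\lfloor m/2\rfloor$. A round starts at a time $j$ with a number $T$ and a reserved flat facet form $s_0$, where $s_0(\mathbf 1)=1$ and $q_j(s_0)\le T$. Initially $j=T=0$ and $s_0=x_2$.

Disregard $u_j$, $s_0$ and the near walls. Among the other facet forms, select the $k+1$ with smallest $q_j$. Raise $T$ by the least amount $\Delta\ge0$ that makes $q_j\le T$ for all the selected forms. We show below that $T+2\le70R$. The round has three steps.

(a) Make the move on $(u_j,4U_js_0)$. By (7), only the subcone with facet forms $u_j$ and $\bar u=4U_js_0-u_j$ meets $X$. On its intersection with $X$ we have $\bar u\le4.4U_j$.

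(b) For each selected wall $h$, let $h'$ be whichever of $h-u_j$ and $h-\bar u$ is flat. Thus $h'$ is $h^{(j)}$ or $h^{(j)}-4U_js_0$. With $p=|h^{(j)}(\mathbf 1)|\ge10U_j$, we obtain
$$|h'(\mathbf 1)|\ge0.6\,p\ge6U_j,\qquad\|h'\|_1\le1.4\cdot2^Tp.$$
So $q_j(h')\le T+2$. By (7), $h'$ has constant sign on $X$ and absolute value at least $5.4U_j$ there. At a point of $X$ in the current cone, $h'\ge-4.4U_j$. Hence $h'>0$ on $X$.

Now make one move on $u_j$ and the selected walls with $h(e_1)=u_j(e_1)$, and another on $\bar u$ and the other selected walls. Exactly one resulting cone meets $X$. In it, each selected wall $h$ has been replaced by $h'$.

(c) We now have $k+1$ flat facet forms that are positive at $\mathbf 1$ and have $q_j\le T+2$. Scale them to the value $1$ at $\mathbf 1$. Reserve one for the next round, and use the others in $k$ successive comparisons. These comparisons form one sweep. Finally, increase $T$ by 21.

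A round takes four passes. By (9), the position of $\bar u$ stays at distance at least $2.2U_j$ from all later $t_l$, so $\bar u$ is not near at any time $l\ge j+k$. Consequently at most 19 walls are near at the start of a round, and at most 20 at any time during it. In particular, the selection is made among at least $m-21$ forms.

*The bound on $T$.* At time $j$, let
$$\Phi=\sum_h\,(q_j(h)-T)_+,$$
where $h$ ranges over the facet forms other than $u_j$. Initially $\Phi=0$. Raising $T$ by $\Delta$ at the start of a round lowers $\Phi$ by at least $(m-21-k)\Delta\ge m\Delta/4$. We claim that the rest of the round increases $\Phi$ by at most $11m$.

Let $T$ have its value during the round. Every flat facet form is an original coordinate or was made in some step (b). It therefore has $q\le T+2$ and contributes nothing at the end of the round.

Let $h\ne u_{j+k}$ be a wall that is a facet form at the end of the round. If $h=u_l$ with $j\le l<j+k$, put $i=l+1$. Otherwise put $i=j$. If $h$ is such a wall $u_l$, or the wall $\bar u$ of this round, then $q_i(h)\le T+2$ and we put $E=0$. In the remaining case put $E=(q_j(h)-T)_+$, the previous contribution of $h$ to $\Phi$.

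Let $p=|t(h)-t_i|\ge U_i/100$ and $p'=|t(h)-t_{j+k}|$. Each comparison changes $h^{(l)}$ by $\pm\xi s$, so
$$\|h^{(j+k)}\|_1\le\|h^{(i)}\|_1+1.8\,U_i\,2^{T+2}\le2^{T+E+10}\,p.$$
Let $\nu(h)$ be the number of times in $[i,j+k]$ at which $h$ is near. Let $l$ be the first time in this range at which it is not near, or $l=j+k$ if there is none. Then $l-i\le\nu(h)$, and (9) gives $p'\ge|t(h)-t_l|/2$. If $l=i$, then $p\le2p'$. Otherwise $p<10U_i$ and $p'\ge U_l/200$. In both cases $p/p'\le2^{11+\nu(h)}$. Therefore
$$q_{j+k}(h)-(T+21)\le E+\nu(h).$$
As $\sum_h\nu(h)\le20(k+1)\le11m$, the claim follows.

Since $\Phi\ge0$, the amounts $\Delta$ in the first $r$ rounds sum to at most $44(r-1)$. Thus $T\le65(r-1)$ during round $r$. This estimate uses only the completion of the earlier rounds. By induction, $T+2\le70R$ holds throughout $R$ rounds.

*The width.* After $R$ rounds, perform step (a) once more. A final cone meeting $X$ has facet forms $u=u_{kR}$ and $\bar u$ with $u+\bar u=4U_{kR}s_0$. Each of its generators $z$ with $\|z\|_1=1$ satisfies
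$$0\le u(z)\le4U_{kR}\|s_0\|_1\le2^{3+70R-0.58kR}<2^{-mR/5}.$$
Since $\|u\|\ge|u(e_1)|=1$, the proposition follows. □

### 5.4. DERIVED SUBDIVISIONS

The moves above depend on the history of a branch. We now recast them so that each subdivision point depends only on the face being subdivided.

Let $\Sigma_0$ be the abstract simplex on $\{1,\dots,d\}$, and let $\Sigma_{g+1}$ be the barycentric subdivision of $\Sigma_g$. The vertices of $\Sigma_{g+1}$ are the nonempty faces of $\Sigma_g$. Its facets are the chains $A_0\supset\dots\supset A_{d-1}$ with $|A_i|=d-i$. We call such a facet a *child* of $A_0$.

A *placement* puts $z_i=e_i$ at the vertices of $\Sigma_0$, and successively
$$z_A=\sum_{a\in A}\lambda_{A,a}z_a,\qquad\lambda_{A,a}\ge0,\qquad\sum_{a\in A}\lambda_{A,a}=1.$$
It is *proper* if all the weights are positive. The *cells of level* $g$ are the cones spanned by the points of the facets of $\Sigma_g$. A cell is *degenerate* if these points are linearly dependent. It then has width zero, and its children are degenerate too.

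**PROPOSITION 8.** *Let $m,R,\zeta$ be as in Proposition 7, and let $d=2m$. There is a proper placement in which every cell of level $12R+3$ meeting $\mathbf 1+[-\zeta,\zeta]^d$ has width less than $2^{-mR/5}$.*

*Proof.* We first allow zero weights, and simulate each pass by three levels. The invariant is that every nondegenerate cell has the form $F\times\mathbb R^m_+$, where $F$ is a cone of the current partition. The last $m$ edges of such a cell will be called *markers*.

Given a linear order on the vertices, the *copy rule* is $z_A=z_{\min A}$. Under this rule, a chain can be nondegenerate only if each of its steps removes the minimum. So each facet has exactly one child with the same points, and its other children are degenerate.

Starting at level $g$, apply the copy rule twice. The second time, use an order in which the facets of $\Sigma_g$ come last. Let $\sigma''$ be the resulting copy of a facet $\sigma$ of $\Sigma_g$. Every vertex of $\sigma''$ is a chain containing $\sigma$. Hence the copies of distinct facets have no common vertex, and at the third level we may choose the points $z_A$, $A\subseteq\sigma''$, separately for each $\sigma$.

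A child $A_0\supset A_1\supset\cdots$ of $\sigma''$ describes successive replacements: $z_{A_i}$ replaces the element of $A_i\setminus A_{i+1}$. If that element has weight zero in $z_{A_i}$, the child is degenerate. Otherwise the replacement selects a subcone of a move. A sweep can therefore be simulated provided that its next move is determined by the set $A$ of edges not yet replaced.

This is clear for a single move. For a binary tree of depth $k$, order the two edges of each move. After the $i$th move, $i<k$, if the first of its two edges was replaced, replace the $i$th marker by itself. The set $A$ now determines the number $i$ of true moves made. Through the markers it determines the first $i-1$ outcomes, and hence the two edges of the $i$th move. It then determines the outcome of that move, and whether a marker remains to be replaced.

Use the copy rule for all other faces. These include all the sets reached once the sweep has ended, since every branch has the same number of true moves. The invariant is preserved.

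At level $3(4R+1)$, every cell misses the box or has width less than $2^{-mR/5}$. Both conditions persist under small changes of the points, because the box is compact and the width is continuous. Replacing each weight by $(1-t)\lambda_{A,a}+t/|A|$, with $t>0$ small, gives a proper placement. □

### 5.5. REALIZATION BY ω-SUBDIVISIONS

**PROPOSITION 9.** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $0<\varepsilon\le1$, there is an ε-trap in $\mathbb R^n$ with gap $(c/n)\,\varepsilon^{C/n}$.*

*Proof.* Choose $n_0$ so that $m=\lfloor(n-2)/10\rfloor\ge1000$. Put
$$d=2m,\qquad N=2d+1,\qquad R=1+\Big\lfloor\frac{10}m\log_2\frac1\varepsilon\Big\rfloor,\qquad G=12R+4.$$
Take the placement of Proposition 8, which reaches level $G-1$, and extend it to level $G$ with arbitrary positive weights.

Since $n\ge d+2N$, we can set aside $d$ *main* coordinates and two *blocks* of $N$ coordinates. The blocks are numbered modulo 2. Any remaining coordinates are zero in all the points $y_a$ and $v$. Let $r(x)$ be the sum of the main coordinates of $x$.

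*The points.* Give each vertex $a$ of $\Sigma_1,\dots,\Sigma_G$ a *label* $\pi_a\in\mathbb R^N$. We take the labels to be the images of distinct points $(t_a,t_a^2,\dots,t_a^{2d})$ under one injective affine map, chosen so that each label has sum $1$ and entries in $(\frac2{3N},\frac4{3N})$.

For any set $A$ of at most $d$ vertices, the polynomial $-\prod_{a\in A}(t-t_a)^2$ yields an affine function that vanishes at the labels of $A$ and is negative at all other labels. This is the usual proof that cyclic polytopes are neighbourly [9].

Put
$$r_g=2^{-g},\qquad\mu(r)=1+\tfrac12r(1-r),\qquad b_0=0,\qquad b_g=\mu(r_g)-r_g-\tfrac12b_{g-1}.$$
We have $b_1=5/8$, and $27/32\le\mu(r_g)-r_g<1$ for $g\ge2$. By induction, $0.4\le b_g\le0.8$ for all $g\ge1$.

For the vertices $a$ of $\Sigma_0$, let $y_a$ be the main unit vectors. For a face $A$ of $\Sigma_g$, $g<G$, obtain $y_A$ from $\frac12\sum_{a\in A}\lambda_{A,a}y_a$ by overwriting block $g+1$ with $b_{g+1}\pi_A$. The old entries of that block are less than $\frac14\cdot0.8\cdot\frac4{3N}$. The new ones exceed $0.4\cdot\frac2{3N}$, which is the same number. Thus
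$$y_A=\tfrac12\sum_{a\in A}\lambda_{A,a}y_a+\text{a positive combination of all the unit vectors of block }g+1. \tag{10}$$
For a vertex $a$ of $\Sigma_g$, the main part of $y_a$ is $r_gz_a$, its block entries are less than $2/N$, and $\|y_a\|_1=\mu(r_g)$.

Put $r_*=r_G/16$. Let $v$ have all main entries equal to $r_*/d$ and all block entries equal to $(\mu(r_*)-r_*)/(2N)$. Apply Section 5.1 with
$$\eta=\frac{\zeta r_*}{4d},\qquad w_A=\theta^{\,d-|A|}y_A,$$
where $\theta<1$ will be chosen close to $1$.

For $0\le g\le G$, define
$$\beta_g(x)=\sum_ix_i-\tfrac12(1-r_g)\,r(x).$$
If $x$ is a unit vector, a point $y_a$, or $v$, then $\|x\|_1=\mu(r(x))$, and so
$$\beta_g(x)=1+\tfrac12\,r(x)\,(r_g-r(x)). \tag{11}$$
For $g<G$, the maximum of $\beta_g$ over these points and the $-e_i$ is $1+r_g^2/8$. It is attained exactly at the points $y_A$ with $A$ a face of $\Sigma_g$. The main unit vectors maximize $r(x)$, and the other unit vectors maximize $\sum_ix_i-r(x)/2$. Hence (6) holds.

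By (11), Proposition 4(b) applies to $\beta_G$ with $\kappa=15r_G^2/512$. Consequently
$$-f(v)\ge\eta\kappa\ge\frac{2^{-106R-27}}n\ge\frac{2^{-133}}n\,\varepsilon^{1060/m}.$$
Since $m\ge n/11$, the gap has the required form.

*The linear programs.* Let $g<G$, and let $A_0\supset\dots\supset A_p=A\ne\emptyset$ be obtained from a facet $A_0$ of $\Sigma_g$ by removing one element at a time. The associated *regular cone* has as edges

- all the unit vectors other than the main ones;
- the points $y_a$, $a\in A$;
- the points $y_{A_0},\dots,y_{A_{p-1}}$.

The cone $K^0$ is regular, with $g=p=0$. We claim that on a regular cone $K$, necessarily
$$\omega_K=w_A,\qquad\ell_K(y_A)=1+r_g^2/8. \tag{12}$$

To prove this, we use a linear form $\psi_A$ with two properties. First, it is zero on the unit vectors of block $g+1$ and nonnegative on all non-main unit vectors. Second, for a vertex $a$ of $\Sigma_g$, the value $\psi_A(y_a)$ is zero if $a\in A$ and negative otherwise.

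For $g=0$, take minus the sum of the main coordinates outside $A$. For $g\ge1$, write the affine function of the labels associated with $A$ as $\chi(\pi)-\chi_0$, where $\chi$ is linear with nonnegative coefficients. This is possible because the labels have sum $1$. Then take
$$\psi_A(x)=\chi(\text{block } g\text{ of }x)/b_g-\chi_0\,r(x)/r_g.$$
Let $A'$ be any face of $\Sigma_g$. By (10) and the positivity of the weights, $\psi_A(y_{A'})$ is zero if $A'\subseteq A$ and negative otherwise.

Let $\beta=\beta_g+\tau\psi_A$, with $\tau>0$ small. By (11), $\beta\ge1$ at all the extensions of $K$, with equality at those that occur in (10). Over the finite set consisting of the $\pm e_i$, $v$ and all the points $y$, the maximizers of $\beta$ are exactly the $y_{A'}$ with $A'\subseteq A$. If $\theta<1$ is close enough to $1$, then $w_A$ is the unique maximizer of $\beta$ on $P'$. There are finitely many regular cones, so one choice of $\tau$ and then of $\theta$ serves for all. Proposition 5(a) gives (12).

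*The cones that meet $Z$.* By Proposition 4(a), every $x\in Z$ satisfies $\|x-v\|_1<\zeta r_*/d$. This has three consequences:

- the main part of $x$, multiplied by $d/r_*$, lies in $\mathbf 1+[-\zeta,\zeta]^d$;
- $r(x)\le2r_*$;
- every block entry of $x$ exceeds $1/(4N)$.

Consider a subcone of a regular cone in which a block vector $e_i$ has been replaced. All its edges satisfy $x_i\le2r(x)/(Nr_G)$, and hence so do all its points. On $Z$ this would give $x_i\le1/(4N)$, so the subcone misses $Z$.

By (10) and (12), every other subcone replaces some $y_a$, $a\in A$, by $y_A$. As long as $g<G-1$, it is again regular. When $|A|=1$, it is the regular cone with $p=0$ of a facet of $\Sigma_{g+1}$.

We finish by showing that a regular cone with $g=G-1$ and $p=0$ that meets $Z$ cannot be subdivided while the bound $\|\ell_K\|\le1/\varepsilon$ is respected. Suppose that it is, and let $\{A_0,\dots,A_{d-1}\}$ be its facet. The bound then holds for this cone and for all its ancestors.

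Let $\varphi_i$ be the form of Proposition 5(b) at the step that introduced $y_{A_i}$. By (12), applied with $g=G-2$, we have $\|\varphi_i\|\le4^G/\varepsilon$. The form $\varphi_i$ vanishes on the non-main unit vectors, at $y_{A_j}$ for $j<i$, and at the points $y_a$ not yet replaced. By (10), it also vanishes at $y_{A_j}$ for $j>i$.

Hence the forms $r_{G-1}\varphi_i$ depend only on the main coordinates, and they are the basis dual to $z_{A_0},\dots,z_{A_{d-1}}$. Every unit form $h$ on $\mathbb R^d$ equals $\sum_ih(z_{A_i})\,r_{G-1}\varphi_i$. The cell of this facet therefore has width at least
$$\frac{\varepsilon}{d\,2^{G+1}}\ge\frac{2^{-mR/10}}{64m\,2^{12R}}\ge2^{-mR/5}.$$
But the cell meets $\mathbf 1+[-\zeta,\zeta]^d$, which contradicts Proposition 8.

Thus every generated cone that meets $Z$ is regular. By (12), its point $\omega_K$ lies in $D$, so the problem is an ε-trap. □

*Proof of Theorem 2(iii) and (iv).* Use the traps of Propositions 6 and 9. □

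The definition of a trap does not involve the deletion test. Since $\tilde\alpha=\ell_K/\rho_K$ and $\rho_K\le2$, we also obtain a statement about the algorithm of [4] itself, with its truncation parameter set to $\Lambda=3$.

**COROLLARY 10.** *Run algorithm CPω of [4], with zero tolerance, on the problem of Theorem 2(iii) or (iv) constructed for the parameter $\varepsilon$. It cannot improve its initial incumbent before subdividing a cone with $\|\tilde\alpha\|>1/(2\varepsilon)$, although $\|\hat\alpha\|\le\sqrt n$ for every cone.*

## 6. Conclusion

The bound of [4] on the dual normals cannot be transferred to the primal normals, even if one is willing to discard the cones that violate it. On normalized problems, the dual cut supports a distance tolerance with linear error. For the primal cut the error still tends to zero with the tolerance, but in high dimension its worst-case exponent is only of order $1/n$.

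The constants in Theorem 2(iv) are large: the proof gives $n_0$ and $C$ of order $10^4$, and we have not tried to optimize them. The corresponding problems depend on $\varepsilon$ and have many vertices. We do not know the exact exponent in small dimension, nor whether a single fixed problem can exhibit an exponent of order $1/n$ as $\varepsilon\to0$.
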